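# Approximating Monotone Submodular b-Matching in Simple Graphs within 1 − 1/e − O(log b / b²)

Claude

*Autonomous unpublished manuscript*

## Abstract

For maximizing a monotone submodular function subject to a $b$-matching constraint, local search achieves the ratio $1/2-\epsilon$, and no algorithm with polynomially many value queries beats $1-1/\mathrm e$ by a constant. Contention resolution approaches $1-1/\mathrm e$ as $b$ grows, with a loss of order $1/\sqrt b$.

We reduce this loss to $O(\log b/b^2)$ in simple graphs. More generally, suppose that the capacities satisfy $b_ub_v\ge D\ge2$ on every edge $uv$. Our algorithm obtains a $(1-1/\mathrm e-O(\log D/D))$-approximation in expectation. Its expected running time is $O(D^6m\log^2m)$ on a graph with $m$ edges, which is nearly linear for any fixed accuracy. We also show that, for large $b$, the linear programming relaxation of Nemhauser and Wolsey loses $\Omega(1/b^2)$ beyond $1-1/\mathrm e$, even in simple bipartite graphs. This determines the loss of that relaxation up to a logarithmic factor.

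## 1 Introduction

Many selection problems ask for a set of edges of bounded degree whose value has diminishing returns. One example is the content spread problem of Chaoji, Ranu, Rastogi, Bhatt [5], in which each user of a social network receives at most $b$ friend suggestions. The general problem is to maximize a monotone submodular function over the $b$-matchings of a graph. Disjoint stars can simulate a cardinality constraint. Hence, for every $b$, a ratio of $1-1/\mathrm e+\epsilon$ requires superpolynomially many value queries [15].

The fastest approaches are greedy. The threshold algorithm of Badanidiyuru, Vondrák [2] obtains a $(1/3-\epsilon)$-approximation in nearly linear time. Fujii [11] obtained a $1/4$-approximation in $O(bm)$ time, where $m$ is the number of edges.

Local search gives better ratios. Feldman, Naor, Schwartz, Ward [9] achieved $1/(2+1/k+\epsilon)$ with a running time whose exponent grows with $k$. Lee, Sviridenko, Vondrák [14] had reached $1/2-\epsilon$ for two matroids, and this is still the benchmark for matchings in recent work [6]. Fujii [11], whose paper is our starting point, accelerated the case $k=2$ by choosing the place of each exchange at random, and asked whether this can be done for $k>2$. All these guarantees stay below $1/2$, however large $b$ is.

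A third approach rounds the output of the continuous greedy algorithm [4] with a contention resolution scheme, as proposed by Chekuri, Vondrák, Zenklusen [8]. Combining the schemes for uniform matroids [13, 18] at the two ends of each edge gives $1-1/\mathrm e-O(1/\sqrt b)$. To our knowledge, this is the best previous bound for large $b$. These schemes start from an independent sample, whose degrees fluctuate by about $\sqrt b$. Already on a star, they must discard an $\Omega(1/\sqrt b)$ fraction of the sample.

We present three results for simple graphs. The capacities may differ between vertices, and $D$ denotes any number with $2\le D\le b_ub_v$ for all edges $uv$. For a uniform capacity $b\ge 2$, one may take $D=b^2$.

The first is the alternating walk rounding (Theorem 3.1). It rounds any fractional $b$-matching without querying the objective. In expectation it retains a $1-1/\mathrm e-O(\log D/D)$ fraction of the value in the relaxation of Nemhauser, Wolsey [16]. The rounding repeatedly exchanges edges along random alternating walks. The difficulty is that edges on the same walk may overlap in value. We stop a walk more often near edges of large fractional value, and show that its edges then lie, with high probability, in an independent sample at rate $O(\log D/D)$. A potential that samples such edges more heavily pays for the extra stops.

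The second is an algorithm with the same ratio and expected running time $O(D^6m\log^2m)$ (Theorem 4.1). It obtains $1-1/\mathrm e-\epsilon$ in $\tilde O(m/\epsilon^6)$ time once $b$ exceeds a constant times $\sqrt{\epsilon^{-1}\log\epsilon^{-1}}$, whereas the contention resolution bound needs $b=\Omega(\epsilon^{-2})$. For assignment problems, with capacity $1$ on one side and $b$ on the other, the loss is $O(\log b/b)$.

The third is a lower bound (Theorem 5.1). For large $b$, every rounding of this relaxation loses $\Omega(1/b^2)$ beyond $1-1/\mathrm e$ on some instance, so the exponent $2$ is the right one for the relaxation. This is not a lower bound for arbitrary algorithms. Our constants are large, and we claim no improvement for small $b$.

We use several ideas from earlier work. Our potential modifies the non-oblivious potential of Filmus, Ward [10]. Ganz Rozenman, Kulik, Schwartz, Singh [12] analyze random swaps in one matroid through a subsample of the current solution. Rounding along cut alternating paths appears in [7]. The comparison with an independent sample uses the soft local times of Popov, Teixeira [17]. Section 4 uses multiplicative weights [1] and a preprocessing step in the spirit of Buchbinder, Feldman, Schwartz [3].

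## 2 Preliminaries

### 2.1 Monotone Submodular Functions

Throughout, $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular, and $f(\emptyset)=0$. We write $f_U(X)=f(U\cup X)-f(U)$ and omit the braces around singletons. For a vector $x$, let $x(X)=\sum_{a\in X}x_a$. For $x\in[0,1]^E$, define
$$\Gamma(x,U)=f(U)+\sum_{a\in E}x_af_U(a),\qquad f^*(x)=\min_{U\subseteq E}\Gamma(x,U).$$
The notation $f^*$ is from [4]. Submodularity and monotonicity give
$$\Gamma(\mathbf 1_O,U)\ge f(O)\qquad\text{for all }O,U\subseteq E.\tag{1}$$

### 2.2 b-matching Constraints

Let $G=(V,E)$ be a simple graph with $m\ge2$ edges, no isolated vertices, and positive integer capacities $b_v$. Let $E_v$ be the set of edges at $v$. A set $S\subseteq E$ is a *$b$-matching* if $|S\cap E_v|\le b_v$ for all $v$. We write $\mathrm{OPT}$ for the largest value of a $b$-matching, and put
$$P=\{x\in[0,1]^E: x(E_v)\le b_v\text{ for all }v\in V\}.$$
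The *Nemhauser–Wolsey relaxation* is the linear program $\max_{x\in P}f^*(x)$. By (1), its value is at least $\mathrm{OPT}$.

Value queries, operations on real numbers and random draws take unit time. The constants in $O(\cdot)$ are absolute.

### 2.3 Traces of Markov Chains

The next lemma is an application of the soft local time construction of [17]. We include its proof.

**Lemma 2.1.** Let $X_0,X_1,\dots$ be a Markov chain whose states after $X_0$ lie in $\Omega\cup\{\dagger\}$, where $\Omega$ is finite and $\dagger$ is absorbing. Let $\nu\in\mathbb R_{\ge0}^\Omega$ and $\gamma,\theta,L>0$. Suppose that, from every state, the expected number of later visits to each $a\in\Omega$ is at most $\gamma\nu_a$. Suppose also that the expected number of $i\ge1$ with $X_i\in\Omega$ is at most $L$.

Let $Z$ contain each $a\in\Omega$ independently with probability $1-\mathrm e^{-\theta\nu_a}$. Then there is a coupling with
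$$\Pr\big[\{X_1,X_2,\dots\}\cap\Omega\not\subseteq Z\big]\le L\,\mathrm e^{-\theta/(2\gamma)}.$$

*Proof.* Discard the states of $\Omega$ with $\nu_a=0$, and put $\nu_\dagger=1$. Write the transition probability from $X$ to $a$ as $\nu_aq(X,a)$. Give each $a\in\Omega\cup\{\dagger\}$ a half-line carrying an independent Poisson process of rate $\nu_a$, and a level that starts at $0$.

In step $i$, raise all levels simultaneously, the level of $a$ at speed $q(X_{i-1},a)$, until one meets a new point. Let $X_i$ be the owner of this point, and halt if $X_i=\dagger$. By memorylessness, this generates the given chain, and the duration of each step, given the past, is exponential with mean $1$.

Let $Z$ consist of the $a\in\Omega$ that have a point below $\theta$. Let $\Lambda_a$ be the final level of $a$, and put $u_a(\ell)=\mathbb E(\Lambda_a-\ell)_+$. The coupling fails only if a point above $\theta$ is met on the half-line of some $a\in\Omega$. Points of $a$ are met at rate $\nu_a$ per unit of rise, so the expected number of such points is $\sum_{a\in\Omega}\nu_au_a(\theta)$.

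At the moment when the level of $a$ passes $\ell$, its expected remaining rise in the current step is $q(X_{i-1},a)\le\gamma$. Its expected rise in all later steps is also at most $\gamma$. Hence $u_a(\ell)\le2\gamma\Pr[\Lambda_a>\ell]=-2\gamma u_a'(\ell)$ for almost all $\ell$, and $u_a(\theta)\le \mathrm e^{-\theta/(2\gamma)}u_a(0)$. Finally, $\sum_{a\in\Omega}\nu_au_a(0)$ is the expected number of visits to $\Omega$, which is at most $L$. □

## 3 The Alternating Walk Rounding

Fix $x\in P$ and $D$ with $b_ub_v\ge D$ on every edge. We may assume that $D$ exceeds a large absolute constant, since otherwise the guarantees below are vacuous. Put
$$\gamma=\frac{1152}D,\qquad \eta=32\gamma\ln D\le\frac1{12},\qquad y_a=\Big(1-\frac1D\Big)x_a\Big(1-\frac{x_a}8\Big)\le\frac78 .$$

The algorithm maintains a $b$-matching $S$. We call the edges of $S$ *old* and the other edges *new*. A vertex $v$ has $b_v$ *slots*. Each old edge occupies one slot at each of its ends, and these two slots are *mates*. A slot $\sigma$ has weight $\mu(\sigma)=1-y_s$ if it is occupied by $s$, and $\mu(\sigma)=1$ if it is free. The total weight at $v$ is $C_v=b_v-y(S\cap E_v)\in[b_v/8,b_v]$. In particular, $C_uC_v\ge D/64$ on every edge $uv$.

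A random walk alternates between two actions.

- **Departure from $u$.** The walk takes each new edge $a=uv$ with probability $y_a/C_u$ and arrives at $v$. It stops with the remaining probability $p_u$.
- **Arrival at $v$.** The walk *lands* in a slot $\sigma$ of $v$, chosen with probability $\mu(\sigma)/C_v$. If $\sigma$ is free, it stops. If $\sigma$ is occupied by $vw$, it crosses $vw$ to the mate of $\sigma$ and departs from $w$.

Since $x\in P$ and $y_a^2\le(1-1/D)x_a^2$, we have
$$p_u=\frac{b_u-y(E_u)}{C_u}\ge\frac1D+\frac1{8C_u}\sum_{a\in E_u}y_a^2.\tag{2}$$

To *grow a walk* around an oriented new edge, called the root, run two independent random walks that begin with arrivals at its two ends. Joining them gives an oriented alternating walk $W$ with new edges $a_1,\dots,a_k$. Each $a_i$ uses one slot at each of its ends.

*Cut* $W$ before $a_j$ whenever $a_j$ equals, or shares a slot with, some $a_i$ with $i<j$. This divides $a_1,\dots,a_k$ into *pieces*. For a piece $A$, let $R(A)$ be the set of old edges that occupy its slots. The edges of a piece are distinct and use distinct slots, so $(S\setminus R(A))\cup A$ is a $b$-matching.

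The algorithm also returns a random set $U$, which is needed in Section 4. For $\tau\in[0,1]$, let
$$t_a(\tau)=\tau+\tfrac12x_a\tau(1-\tau).$$
Then $t_a(1)=1$, $t_a'\ge1/2$ and $t_a(\tau)\le3\tau/2$. Let $T_\tau$ contain each $s\in S$ with probability $t_s(\tau)$. For $r\in[0,1]$, let $Z_r$ contain each $a\in E$ with probability $r\eta x_a$. All these choices are independent. Put $U_\tau=T_\tau\cup Z_r$, where $r$ is uniform in $[0,1]$.

**Algorithm 1** Round(x)

```
1: S := ∅.
2: loop
3:     with probability 1/(mD), leave the loop.
4:     choose an edge a and its orientation uniformly at random.
5:     if a ∉ S then, with probability y_a,
6:         grow a walk around a and cut it into pieces.
7:         if the root is the first edge of its piece A then
8:             S := (S \ R(A)) ∪ A.
9: draw τ from [1/D, 1] with density proportional to e^τ.
10: return M := S and U := U_τ.
```

**Theorem 3.1.** Let $G$ be simple, let $b_ub_v\ge D\ge2$ on every edge, and let $x\in P$. The alternating walk rounding makes no value queries and runs in $O(D^2m\log m)$ expected time. It returns a $b$-matching $M$ and a set $U$ such that, for every normalized monotone submodular $f$,
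$$\mathbb E f(M)\ge\Big(1-\frac1{\mathrm e}-O\Big(\frac{\log D}D\Big)\Big)\,\mathbb E\,\Gamma(x,U).$$
In particular, the same bound holds with $f^*(x)$ in place of $\mathbb E\,\Gamma(x,U)$.

We first prove two lemmas, which hold for every $b$-matching $S$. A walk may have length of order $D$, and a single step may hit a given slot with probability of order $1/D$. The first lemma shows that the total over all steps is still $O(1/D)$.

**Lemma 3.2.**

(a) A walk that begins with a departure lands in a given slot $\sigma$ at most $\gamma\mu(\sigma)$ times in expectation.

(b) A walk that begins with an arrival takes a given new edge $a$ in a given direction at most $\gamma y_a$ times in expectation.

*Proof.* Define symmetric matrices by $Y_{uv}=y_{uv}/\sqrt{C_uC_v}$ for new edges and $J_{uv}=(1-y_{uv})/\sqrt{C_uC_v}$ for old edges, with all other entries zero. The matrix $J$ is similar to a substochastic matrix, so its operator norm is at most $1$.

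Let $\varphi_{u,i}$ be row $u$ of $(YJ)^iY$, divided by $\sqrt{C_u}$. A walk departing from $u$ makes its $(i+1)$-th arrival at $v$ with probability $\sqrt{C_v}\,\varphi_{u,i}(v)$. Let $d_i(w)$ be the probability that its $(i+1)$-th departure is from $w$. The Cauchy–Schwarz inequality and (2) give
$$\|\varphi_{u,i}\|^2=\sum_v\frac1{C_v}\Big(\sum_{w:\,wv\in E\setminus S}d_i(w)\frac{y_{wv}}{C_w}\Big)^2
\le\sum_wd_i(w)\sum_{wv\in E_w}\frac{y_{wv}^2}{C_w^2C_v}\le\frac{512}D\sum_wd_i(w)p_w .$$
The walk stops only once, so $\sum_i\|\varphi_{u,i}\|^2\le512/D$.

The expected number of arrivals at $v$, divided by $C_v$, equals
$$\sum_{j\ge0}\frac{((YJ)^jY)_{uv}}{\sqrt{C_uC_v}}.$$
The term $j=0$ is at most $64/D$. For $j\ge1$, put $i=\lfloor (j-1)/2\rfloor$ and $i'=\lceil (j-1)/2\rceil$. Since $(YJ)^{i'}Y$ is symmetric, the $j$-th term is
$$\varphi_{u,i}\,J\,\varphi_{v,i'}^{\top}\le\tfrac12\big(\|\varphi_{u,i}\|^2+\|\varphi_{v,i'}\|^2\big).$$
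Each value of $i$ or $i'$ occurs at most twice. The sum is therefore at most $1088/D$, which proves (a).

For (b), we count the departures from a vertex $w$. The first departure is from $w$ with probability at most $64C_w/D$. Every later departure from $w$ follows a landing in the mate of a slot of $w$. By the bound just proved, there are at most $1088C_w/D$ such landings in expectation. Each departure from $w$ takes a given new edge $a\in E_w$ with probability $y_a/C_w$, and (b) follows. □

The old edges of $W$ *occur* between consecutive new edges, and also at an end of $W$ if the slot there is occupied.

**Lemma 3.3.** There are weights $\pi(W)$ such that lines 4–8 apply each piece of each walk $W$ with probability $\pi(W)/m$, and the following hold.

(a) For a new edge $a$, the pairs ($W$, occurrence of $a$) have total weight $y_a$. Draw such a pair in proportion to its weight, and let $X$ be the set of new edges at the other positions. Then $\Pr[X=\emptyset]\ge D^{-2}$. There is a coupling in which $X\subseteq Z_1$ except with probability $2D^{-3}$.

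(b) For an old edge $s$, draw each pair ($W$, occurrence of $s$) with probability $\pi(W)/(1-y_s)$, and draw nothing with the remaining probability. The probability of drawing an occurrence at which $W$ is cut is at most $6\gamma$. Let $X$ be the set of old edges at the other positions, or $\emptyset$ if nothing is drawn. Let $Z'$ contain each old edge independently with probability $\eta$. There is a coupling in which $X\subseteq Z'$ except with probability $2D^{-3}$.

*Proof.* Let $a_i=u_iv_i$ use the slots $\sigma_i$ and $\sigma_i'$, so that $\sigma_i'$ and $\sigma_{i+1}$ are mates. Put $\chi(\sigma)=1$ if $\sigma$ is free, and $\chi(\sigma)=p_w$ if the mate of $\sigma$ is at $w$. Define
$$\pi(W)=\frac12\,\chi(\sigma_1)\chi(\sigma_k')\prod_{i=1}^k\frac{y_{a_i}\mu(\sigma_i)\mu(\sigma_i')}{C_{u_i}C_{v_i}}\prod_{i=1}^{k-1}\frac1{\mu(\sigma_i')}.$$
Mates have equal weights. Multiplying the transition probabilities therefore shows that, for each $j$, the algorithm generates $W$ with its root in position $j$ with probability $\pi(W)/m$. Each piece has exactly one first position, so it is applied with this probability. The same calculation shows that the distribution in (a) is that of the walk grown around $a$, and that its total weight is $y_a$.

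Now orient an old edge $s$ at random, and run independent walks that depart from its two ends. Each pair ($W$, occurrence of $s$) arises with probability $\pi(W)/(1-y_s)$. No pair arises if both walks stop at once. This is the distribution in (b).

In (a), each side takes no new edge with probability at least $1/D$, by (2). For the couplings, apply Lemma 2.1 to each side with $\theta=\eta/4=8\gamma\ln D$ and $L=D$. In (a), the chain is the sequence of oriented new edges, with $\nu_a=y_a$. In (b), it is the sequence of oriented old edges, with $\nu_s=1-y_s$. The hypotheses follow from Lemma 3.2 and (2), and each side fails with probability at most $D^{-3}$. Taking the union over both sides and both orientations gives independent inclusion probabilities of at most $\eta x_a$ in (a) and at most $\eta$ in (b).

It remains to bound the probability of a cut. Let $s$ be oriented from $v$ to $w$. Condition on the following new edge $a_j$ and its two slots; if there is no such edge, there is no cut. Since $G$ is simple, $a_j$ is not incident to $v$.

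The earlier edges are those of the independent walk departing from $v$. One of them can share a slot with $a_j$ only if this walk lands in a slot of $a_j$ or in the mate of such a slot. By Lemma 3.2(a), this has probability at most $4\gamma$. The first edge of this walk is incident to $v$ and so differs from $a_j$. By Lemma 3.2(b), a later edge equals $a_j$ with probability at most $2\gamma$. □

*Proof of Theorem 3.1.* For a $b$-matching $S$, define
$$F(\tau)=\mathbb Ef(T_\tau),\qquad g_s(\tau)=\mathbb Ef_{T_\tau-s}(s),\qquad h_a(\tau)=\mathbb Ef_{U_\tau}(a),\qquad H=\sum_{a\in E}x_ah_a .$$
The functions $g_s$ and $h_a$ are nonnegative and nonincreasing. We have $F'=\sum_{s\in S}t_s'g_s$, and $h_s\le(1-t_s)g_s$ for $s\in S$. Since $t_s'\ge1/2$,
$$\sum_{s\in S}\int_0^1g_s\,d\tau\le2f(S).\tag{3}$$
Write $\langle g\rangle=\int_{1/D}^1\mathrm e^\tau g(\tau)\,d\tau$. Our potential is
$$\Phi(S)=\langle F/\tau\rangle\le \mathrm e\ln D\cdot f(S).$$
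Let $\Delta(S)$ be $m$ times the expected change of $\Phi$ in one execution of lines 4–8.

Fix $\tau$. For a piece $A$, let $A_\tau$ contain each $a\in A$ independently with probability $t_a(\tau)$. By submodularity, applying $A$ changes $F(\tau)$ by at least the *gain* $\mathbb Ef_{T_\tau}(A_\tau)$ minus the *loss* $\mathbb E[f(T_\tau)-f(T_\tau\setminus R(A))]$. We sum these quantities over all pieces of all walks, with weights $\pi(W)$.

First, we bound the gain. Give all edges independent uniform ranks in $[0,1]$. For a new edge $a$ and a set $X$, let $X_{<a}$ consist of the edges of $X$ with smaller rank than $a$. The function $\psi_a(X)=\mathbb Ef_{T_\tau\cup X_{<a}}(a)$ is nonincreasing in $X$. Adding the edges of $A$ in order of rank shows that its gain is at least $\sum_{a\in A}t_a\psi_a(A)$.

The set $(Z_1)_{<a}$ is distributed as $Z_r-a$ with $r$ uniform, so $\mathbb E\psi_a(Z_1)\ge h_a$. For the set $X$ of Lemma 3.3(a), we obtain
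$$\mathbb E\psi_a(X)\ge h_a-2D^{-3}\psi_a(\emptyset),\qquad \mathbb E\psi_a(X)\ge D^{-2}\psi_a(\emptyset).$$
Together these give $(1+2/D)\,\mathbb E\psi_a(X)\ge h_a$. The total gain is therefore at least
$$\frac1{1+2/D}\sum_{a\notin S}y_at_ah_a.\tag{4}$$

Next, we bound the loss. Fix an order on $S$. Let $w_s$ be the expected marginal value of $s$ with respect to the elements of $T_\tau$ that precede it, so that $\sum_st_sw_s=F$. Remove the edges of $R(A)$ in reverse order. The cost of removing $s$ is at most $t_sw_s$, because no preceding edge has been removed yet. It is also at most $t_s\,\mathbb Ef_{(T_\tau\setminus X)-s}(s)$, where $X$ is the set of old edges at the other positions of $W$.

Charge this cost to an occurrence of $s$ next to an edge of the piece. An occurrence is charged at most once, or at most twice if $W$ is cut there. In Lemma 3.3(b), use the bound $t_sw_s$ for a second charge and whenever the coupling fails. Otherwise use the second bound, with $X$ enlarged to $Z'$.

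The set $T_\tau\setminus Z'$ contains each old edge $s$ independently with probability
$$(1-\eta)t_s(\tau)\ge t_s(\tau)-\tfrac32\eta\tau\ge t_s((1-3\eta)\tau).$$
Since $6\gamma+2D^{-3}\le7\gamma$, the total loss is at most
$$\sum_{s\in S}(1-y_s)\,t_s(\tau)\,g_s((1-3\eta)\tau)+7\gamma F(\tau).\tag{5}$$

We now divide (4) and (5) by $\tau$ and integrate. The difference $g_s((1-3\eta)\tau)-g_s(\tau)$ is nonnegative, and its integral over $[0,1]$ is at most $4\eta\int_0^1g_s\,d\tau$. Using (3), $t_s/\tau\le3/2$ and $\gamma\Phi(S)=O(\eta)f(S)$, we get
$$\Delta(S)\ge\frac1{1+2/D}\sum_{a\notin S}\Big\langle\frac{y_at_a}\tau h_a\Big\rangle-\sum_{s\in S}\Big\langle\frac{(1-y_s)t_s}\tau g_s\Big\rangle-O(\eta)f(S).\tag{6}$$

The choice of $t_a$ compensates for the factor $1-x_a/8$ in $y_a$. For large $D$, the mean of $1-\tau$ under the density proportional to $\mathrm e^\tau$ on $[1/D,1]$ is at least $1/3$. Hence the nonincreasing function $t_a/\tau$ has mean at least $1+x_a/6$. Moreover, $(1-x_a/8)(1+x_a/6)\ge1$. Chebyshev's integral inequality then gives, for every nonnegative nonincreasing $g$,
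$$\Big\langle\frac{y_at_a}\tau g\Big\rangle\ge\Big(1-\frac1D\Big)x_a\langle g\rangle.\tag{7}$$

For an old edge $s$, we have $t_s/\tau-t_s'=x_s\tau/2\le x_st_s$. This rearranges to
$$\frac{(1-y_s)t_s}\tau\le t_s'-x_s(1-t_s)-\Big(\frac{y_st_s}\tau-x_s\Big).$$
Multiply by $g_s$, integrate, and use (7), (3) and $h_s\le(1-t_s)g_s$. The second sum in (6) is then at most $\langle F'\rangle-\sum_{s\in S}x_s\langle h_s\rangle+O(1/D)f(S)$. Applying (7) to the first sum as well, we obtain
$$\Delta(S)\ge(1-3/D)\langle H\rangle-\langle F'\rangle-O(\eta)f(S).\tag{8}$$

Next, we relate $H$ to $\Gamma$. We have
$$\frac{d}{dr}\mathbb Ef(T_\tau\cup Z_r)=\sum_a\frac{\eta x_a}{1-r\eta x_a}\,\mathbb Ef_{T_\tau\cup Z_r}(a).$$
Integrating over $r$ gives $\mathbb Ef(U_\tau)\le\mathbb Ef(T_\tau\cup Z_1)\le F+2\eta H$. Hence $\mathbb E\Gamma(x,U_\tau)\le F+(1+2\eta)H$. Also, $\langle F+F'\rangle\le \mathrm eF(1)=\mathrm ef(S)$. Combining these with (8) yields, for every $S$,
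$$(1-O(\eta))\,\big\langle\mathbb E\Gamma(x,U_\tau)\big\rangle\le\Delta(S)+(\mathrm e+O(\eta))f(S).\tag{9}$$

Let $p=1/(mD)$. The number of iterations is geometric. Thus $M$ has the law of the set that is empty with probability $p$ and otherwise results from one more step applied to $M$. It follows that
$$\mathbb E\Phi(M)=(1-p)\big(\mathbb E\Phi(M)+\mathbb E\Delta(M)/m\big),$$
and so $\mathbb E\Delta(M)\le(2/D)\,\mathbb E\Phi(M)=O(\eta)\,\mathbb Ef(M)$. Taking the expectation of (9) at $S=M$, we conclude that
$$(1-O(\eta))(\mathrm e-\mathrm e^{1/D})\,\mathbb E\Gamma(x,U)\le(\mathrm e+O(\eta))\,\mathbb Ef(M).$$
This is the claimed ratio.

Finally, we evaluate the running time. There are at most $mD$ iterations in expectation. By (2), each grows a walk of expected length $O(D)$. With search trees that store the weights at each vertex, sampling, detecting repetitions and updating $S$ take $O(\log m)$ time per edge of the walk. □

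## 4 The Nearly Linear Time Algorithm

We do not solve the relaxation. By Theorem 3.1, it suffices that $\Gamma(x,U)$ is large for the sets $U$ that the rounding itself returns. We use these sets to update $x$ by multiplicative weights.

The error of this method is proportional to the sum of the singleton values of an optimal solution, which may be much larger than $\mathrm{OPT}$. We first reduce this sum by fixing a sparse random set $B$ of edges. Let $f_{\max}=\max_af(a)$, which we may assume to be positive.

**Algorithm 2** Preprocess

```
1: Q := ∅, B := ∅.
2: for i := 0, 1, ..., ⌈log₂ m⌉ do
3:     for each edge a ∉ Q do
4:         if f_B(a) ≥ f_max / 2^i and |(Q + a) ∩ E_v| ≤ ⌈b_v/2⌉ for all v then
5:             Q := Q + a and ω_a := f_B(a).
6:             with probability 1/D, B := B + a.
7: return B.
```

The *residual instance* has the objective $f'=f_B$ and the capacities $b'_v=b_v-|B\cap E_v|$. Put $c_a=f'(a)$. We delete the edges with $c_a=0$, which include those of $B$, and the vertices with $b_v'=0$. Every remaining vertex has $b'_v\ge b_v/3$, so Theorem 3.1 applies with the parameter $D/9$. If fewer than two edges remain, the residual instance is solved directly.

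The main loop works in the residual instance. It keeps a vector $z$ with entries in $(0,1]$, which need not satisfy the capacities. To *trim* $z$ at $v$, list the edges at $v$ by nonincreasing $c_a$ and keep the first $b'_v$ units of mass. Let $z_a^v\le z_a$ be the mass kept on $a$. The *price* $\rho_v$ is the value $c_a$ of the first edge with $z_a^v<z_a$, or $0$ if there is none.

**Algorithm 3** Main Algorithm

```
1: B := Preprocess, and pass to the residual instance.
2: δ := 1/D², N := ⌈(1 + ln m)/δ²⌉, and z_a := 1/m for all a.
3: for i := 1, ..., N do
4:     trim z at every vertex, and let x_a := min{z_a^u, z_a^v} for all a = uv.
5:     (M_i, U) := Round(x), with parameter D/9.
6:     for each edge a = uv do
7:         d_a := f'_U(a) − min{c_a, ρ_u} − min{c_a, ρ_v}.
8:         z_a := min{1, z_a (1 + δ d_a / c_a)}.
9: return the best of the sets B ∪ M_i.
```

**Theorem 4.1.** Let $G$ be simple, and let $b_ub_v\ge D\ge2$ on every edge. Algorithm 3 makes $O(D^4m\log m)$ value queries and runs in $O(D^6m\log^2m)$ expected time. It returns a $b$-matching of expected value at least $(1-1/\mathrm e-O(\log D/D))\,\mathrm{OPT}$.

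*Proof.* As before, we may assume that $D$ is large. Let $O'$ be an optimal solution of the residual instance. We first show that
$$\mathbb E[f(B)+f'(O')]\ge(1-2/D)\,\mathrm{OPT},\qquad \mathbb E\,c(O')\le10D\cdot\mathrm{OPT}.\tag{10}$$

Place an optimal solution $O$ of the original instance in the slots. At each vertex $v$, mark $|B\cap E_v|$ slots uniformly at random, and delete the edges of $O$ that occupy a marked slot. The surviving set $\tilde O$ respects the capacities $b'$, so $f(B)+f'(O')\ge f(\tilde O)$. Since $\mathbb E|B\cap E_v|\le b_v/D$, each edge of $O$ survives with probability at least $1-2/D$. Fix an order on $O$. By submodularity, $f(\tilde O)$ is at least the sum, over the survivors, of their marginal values with respect to their predecessors in $O$. Taking expectations proves the first inequality.

For the second inequality, note that $\mathbb E\,\omega(Q)=D\,\mathbb Ef(B)\le D\cdot\mathrm{OPT}$. The edges with $c_a<f_{\max}/m$ contribute at most $\mathrm{OPT}$ to $c(O')$. The edges of $Q$ contribute at most $\omega(Q)$.

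For any other $a\in O'$, consider the first pass whose threshold is at most $c_a$. This threshold is at least $c_a/2$. The edge $a$ was rejected in this pass, so some end $v$ of $a$ already had $\lceil b_v/2\rceil$ edges of $Q$, each with $\omega$-value at least $c_a/2$. Hence $c_a\le4\omega(Q\cap E_v)/b_v$. Summing over these edges gives at most $8\omega(Q)$. Thus $c(O')\le\mathrm{OPT}+9\omega(Q)$, and (10) follows.

Now fix $B$, and let $E_v$ and $\Gamma$ refer to the residual instance. Consider one iteration, and put $w_a=f'_U(a)\in[0,c_a]$. The vector $x$ satisfies the capacities $b'$. If any mass is discarded at $v$, then exactly $b_v'$ units are kept. The kept mass lies on edges with $c_a\ge\rho_v$, and the discarded mass on edges with $c_a\le\rho_v$. In every case, therefore,
$$\sum_{a\in E_v}z_a\min\{c_a,\rho_v\}=b'_v\rho_v+\sum_{a\in E_v}c_a(z_a-z_a^v).$$
Summing over $v$ gives $d\cdot z\le w\cdot x-\sum_vb'_v\rho_v$. Feasibility of $O'$ gives $d(O')\ge w(O')-\sum_vb'_v\rho_v$. Together with (1), these imply
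$$f'(O')-\Gamma(x,U)\le w(O')-w\cdot x\le d(O')-d\cdot z.\tag{11}$$

Consider the potential $\Psi=\sum_ac_az_a-\sum_{a\in O'}c_a\ln z_a$. It is nonnegative, and initially it is at most $(1+\ln m)\,c(O')$. We have $|d_a|\le2c_a$, and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. Truncating $z_a$ at $1$ does not increase $\Psi$. Hence one iteration increases $\Psi$ by at most
$$\delta\,\big(d\cdot z-d(O')\big)+4\delta^2c(O').$$
For every outcome of the random choices, the average of the right side of (11) over the $N$ iterations is thus at most $5\delta\,c(O')$.

Let $\alpha=1-1/\mathrm e-O(\log D/D)\in[0,1]$ be the ratio of Theorem 3.1 for the parameter $D/9$. Applying that theorem in each iteration, conditionally on the past, we obtain
$$\mathbb E\Big[\max_if'(M_i)\ \Big|\ B\Big]\ge\alpha\big(f'(O')-5c(O')/D^2\big).$$
Add $f(B)$ and use (10). The expected value of the output is at least $\alpha(1-52/D)\,\mathrm{OPT}$.

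The preprocessing and the sorting by $c_a$ take $O(m\log m)$ time. There are $O(D^4\log m)$ iterations. Each makes $O(m)$ queries and takes $O(D^2m\log m)$ expected time. □

## 5 The Integrality Gap

For a matroid, the Nemhauser–Wolsey relaxation can be rounded with the factor $1-1/\mathrm e$ [4]. We show that $b$-matchings lose an additional $\Omega(1/b^2)$. In our instance, choosing an edge $uv$ forces the numbers of other edges at $u$ and at $v$ to drop together, and the objective penalizes this correlation.

**Theorem 5.1.** There is a constant $c>0$ with the following property. For every sufficiently large $b$, there are a simple bipartite graph with uniform capacity $b$, a normalized monotone submodular function $f$, and a point $x\in P$ such that
$$\mathrm{OPT}\le(1-1/\mathrm e-c/b^2)\,f^*(x).$$

*Proof.* Let $\ell=b-1/4$, and let $n$ be a large multiple of $4b$. Take disjoint edges $e_i=u_iv_i$ for $i=1,\dots,n$, and two sets of $N=n\ell/b$ further vertices, called hubs. Join every $u_i$ to all hubs of the first set, and every $v_i$ to all hubs of the second. This graph is simple and bipartite. Let $x$ be $1/4$ on the edges $e_i$ and $\ell/N$ on the hub edges. Every vertex then has fractional degree $b$.

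We now define the objective. Fix smooth functions $\xi,\chi,\zeta$ with the following properties.

- $\xi$ is nondecreasing, $\xi(s)=s$ for $|s|\le2$, and $\xi'(s)=0$ for $|s|\ge3$.
- $\chi$ is even and convex, $\chi(s)=s^6$ for $|s|\le3$, and $\chi''(s)=0$ for $|s|\ge4$.
- $\zeta$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.

Put $K=\sup|\xi|\cdot\sup|\xi''|$, and define
$$w(\lambda)=\exp\Big(-\lambda-\frac{(\lambda-1)_+^3}{12}\Big),$$
$$\psi(\lambda,s,t)=\zeta(\lambda)\mathrm e^{-\lambda}\Big[\xi(s)\xi(t)+K(4-\lambda)\big(\chi(s)+\chi(t)\big)\Big].$$
Then $w'<0$, $w''>0$ and $-(w+w')=w\,(\lambda-1)_+^2/4$. Since $\chi''\ge1$ wherever $\xi''\ne0$, we have $0\le\psi_{ss}=O(\min\{s^4,1\})$, and likewise for $\psi_{tt}$. Also, $\psi_{st}\ge0$.

For $\alpha,\beta\in\mathbb R_{\ge0}^n$, let $\lambda=\frac1{2n}\sum_i(\alpha_i+\beta_i)$ and
$$L(\alpha,\beta)=w(\lambda)+\frac qn\sum_i\psi(\lambda,\alpha_i-\lambda,\beta_i-\lambda),$$
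where $q\in(0,1/8]$ is a small absolute constant. For $X\subseteq E$, let $\ell\alpha_i$ and $\ell\beta_i$ be the numbers of hub edges of $X$ at $u_i$ and $v_i$. Define
$$f(X)=1-L(\alpha,\beta)+\frac\kappa n\,|X\cap\{e_1,\dots,e_n\}|,\qquad\kappa=\frac q{\mathrm e\ell^2}.$$
Note that $f(\emptyset)=0$.

First, we check monotonicity and submodularity. It suffices that all first partial derivatives of $L$ are nonpositive and all second partial derivatives are nonnegative. This is clear for $\lambda\ge3$.

For $\lambda\le3$, the partial derivatives of $\psi$ of order at most two that involve $s$ or $t$ are bounded. The functions $\psi,\psi_\lambda,\psi_{\lambda\lambda}$ are $O(1+|s|+|t|)$, so their averages over $i$ are bounded. Every first partial derivative of $L$ is therefore $w'/(2n)+O(q/n)$. Every second partial derivative is $w''/(4n^2)+O(q/n^2)$, plus one of the nonnegative terms $q\psi_{ss}/n$, $q\psi_{st}/n$, $q\psi_{tt}/n$ when both variables have the same index $i$. On $[0,3]$, both $-w'$ and $w''$ are bounded away from zero. A small enough $q$ thus gives the required signs.

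Next, we bound $\mathrm{OPT}$. Let $X$ be a $b$-matching that contains a fraction $\phi$ of the edges $e_i$. The capacities of the hubs force $\lambda\le1$, and $|\alpha_i-\lambda|,|\beta_i-\lambda|\le2$. The numbers $j_i=b-\ell\alpha_i$ and $k_i=b-\ell\beta_i$ are nonnegative, and both are at least $1$ if $e_i\in X$. The average of these $2n$ numbers is $d=1/4+\ell(1-\lambda)$. Hence
$$\frac1n\sum_i(\alpha_i-\lambda)(\beta_i-\lambda)=\frac1{\ell^2}\Big(\frac1n\sum_ij_ik_i-d^2\Big)\ge\frac{\phi-d^2}{\ell^2}.$$
Since $\chi\ge0$ and $q\mathrm e^{-\lambda}/\ell^2\ge\kappa$, it follows that
$$f(X)\le1-\mathrm e^{-\lambda}\Big(1-q\Big(\frac1{4\ell}+1-\lambda\Big)^2\Big).$$
For $q\le1/8$, the right side is nondecreasing in $\lambda\in[0,1]$. Therefore
$$\mathrm{OPT}\le1-1/\mathrm e+\kappa/16.\tag{12}$$

Finally, we bound $\Gamma(x,U)$ for an arbitrary set $U$ with parameters $\alpha,\beta,\lambda$. Below, $o(1)$ tends to zero uniformly in $U$ as $n\to\infty$ with $b$ fixed. The edges $e_i$ contribute at least $\kappa/4$.

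Adding a hub edge raises one variable by $1/\ell$, and the hub edges belonging to one variable have total $x$-value $\ell$. The hub edges already in $U$ have marginal value zero. Counting them as if they also raised their variable changes $\Gamma$ by $O(\ell/N)$ for $\lambda\le3$, and by $O(\ell\lambda|w'(\lambda)|/N)$ for $\lambda\ge3$. Both errors are $o(1)$.

Raising all $2n$ variables equally leaves every $\alpha_i-\lambda$ and $\beta_i-\lambda$ unchanged. The first partial derivatives of $L$ therefore sum to $w'+\frac qn\sum_i\psi_\lambda$. Taylor's formula and the bounds on the second derivatives now give
$$\Gamma(x,U)\ge1+\frac\kappa4-(w+w')-\frac qn\sum_i\Big(\psi+\psi_\lambda+O\Big(\frac{r_i^4+\bar r_i^{\,4}+\ell^{-4}}\ell\Big)\Big)-o(1),$$
where $r_i=\min\{|\alpha_i-\lambda|,1\}$ and $\bar r_i=\min\{|\beta_i-\lambda|,1\}$. The sum is absent for $\lambda\ge3$, and $-(w+w')\ge0$ always holds.

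For $2\le\lambda\le3$, the term $-(w+w')$ is at least a positive constant. It dominates the term with the sum, which is $O(q)$.

For $\lambda\le2$, we have
$$-(\psi+\psi_\lambda)=K\mathrm e^{-\lambda}\big(\chi(\alpha_i-\lambda)+\chi(\beta_i-\lambda)\big)\ge K\mathrm e^{-2}(r_i^6+\bar r_i^{\,6}).$$
Moreover, $K\mathrm e^{-2}r^6-O(r^4/\ell)\ge-O(\ell^{-3})$ for all $r\ge0$.

In all cases, $\Gamma(x,U)\ge1+\kappa/4-O(q/\ell^3)-o(1)$. Taking first $b$ and then $n$ large gives $f^*(x)\ge1+\kappa/5$. Since $(1-1/\mathrm e)/5>1/16$ and $\kappa=\Theta(1/b^2)$, the theorem follows from (12). □

## 6 Conclusion

For simple graphs with uniform capacity $b$, random exchanges along alternating walks give a $(1-1/\mathrm e-O(\log b/b^2))$-approximation, in nearly linear expected time for any fixed accuracy. By Theorems 3.1 and 5.1, for large $b$ the worst ratio between $\mathrm{OPT}$ and the Nemhauser–Wolsey relaxation lies between $1-1/\mathrm e-O(\log b/b^2)$ and $1-1/\mathrm e-\Omega(1/b^2)$.

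It remains open whether the logarithm can be removed. It is also open whether a stronger relaxation gives $1-1/\mathrm e-\epsilon$ for every $\epsilon>0$ once $b$ exceeds an absolute constant.
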